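# COOPERATIVE STOCHASTIC APPROXIMATION WITH CONSTANT STEP SIZE: SHARP MOMENT CONDITIONS IN PLACE OF LARGE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

Benaïm and Hirsch proved, assuming a large deviation principle, that the invariant measures of a constant step size algorithm with a cooperative irreducible mean field concentrate near the stable equilibria as the step vanishes. We remove that assumption and determine the moment condition that replaces it. Uniform square integrability of the noise suffices when the field is $C^{1,1}$. When it is only $C^{1,\alpha}$, $0\le\alpha<1$, a stretched exponential moment of order $(1-\alpha)/2$ suffices. Both conditions are sharp, and for one-sided additive noise the second is necessary and sufficient. We apply the results to learning in games with heavy-tailed payoff observations.

## 0. Introduction

Consider a recursion in $\mathbf R^m$ with a small constant step $\varepsilon$ and centered noise,
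$$X^\varepsilon_{n+1}-X^\varepsilon_n=\varepsilon\big(F(X^\varepsilon_n)+U^\varepsilon_{n+1}\big),\tag{1}$$
whose mean differential equation $\dot x=F(x)$ is cooperative, irreducible and dissipative. This equation may have periodic orbits, chaotic sets and continua of equilibria. Nevertheless, Benaïm and Hirsch (1999, Theorem 1.5) showed that limits of invariant measures of such processes are carried by ordered arcs of Lyapunov stable equilibria. Jiang, Sheng and Wang (2025) obtained the analogue for nondegenerate diffusions. Both proofs rest on a large deviation principle. For independent additive noise, its upper bound already forces an exponential moment, which excludes Pareto, Student and lognormal errors.

The results we know of that use few moments are of a different kind. Fort and Pagès (1999), Attali (2026) and Li and Wu (2026) rule out certain repelling points and saddles by means of Lyapunov functions. The last paper needs only a variance, but assumes finitely many equilibria, all hyperbolic, and a global descent function. Benaïm (2000) and Benaïm and Faure (2012) treat cooperative fields with decreasing steps. They exclude linear instability, but not unstable equilibria whose principal eigenvalue is zero.

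Here we treat every cooperative, irreducible, dissipative field. The moment needed for concentration near the stable equilibria turns out to depend on the smoothness of $F$:

| Mean field | Sharp condition on the noise |
|---|---|
| $C^1$ | $\mathbf E\exp(c\lvert U\rvert^{1/2})$ bounded for some $c>0$ |
| $C^{1,\alpha}$, $0<\alpha<1$ | $\mathbf E\exp(c\lvert U\rvert^{(1-\alpha)/2})$ bounded for some $c>0$ |
| $C^{1,1}$ or $C^\infty$ | $\lvert U\rvert^2$ uniformly integrable |

The exponent has a heuristic explanation. Near a degenerate equilibrium, transverse fluctuations of size $\sqrt\varepsilon$ induce a drift of size $\varepsilon^{(1+\alpha)/2}$ in the neutral direction. [For smooth fields this effect is classical; see Katzenberger (1991).] The drift can hold the process for a time exponential in $\varepsilon^{-(1-\alpha)/2}$. The jumps of size $1/\varepsilon$ in the noise, which expel the process from attractors, must be rarer than that.

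The results are stated in Section 1 and the assumptions are discussed in Section 2. Section 3 is deterministic. Section 4 proves concentration, Section 5 proves sharpness, and Section 6 treats a learning model.

TERMINOLOGY. We write $|\cdot|$ for the maximum norm and $u=(1,\dots,1)$. The relation $x\ge y$ (resp. $x\gg y$) means $x_i\ge y_i$ (resp. $x_i>y_i$) for every $i$. A set is *unordered* if it has no distinct points $x\ge y$. A vector is *mixed* if it is neither $\gg0$ nor $\ll0$. The class $C^{1,\alpha}$ consists of maps with locally $\alpha$-Hölder derivative, and $C^{1,0}=C^1$. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$, which is always taken small enough.

## 1. Hypotheses and main results

HYPOTHESIS 1.1. *The field $F$ is $C^1$ and generates a flow $\Phi$. Each matrix $DF(x)$ is irreducible, with nonnegative off-diagonal entries. Some compact invariant set $\Lambda$ attracts every compact set uniformly.*

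Let $\mathscr E$ be the set of equilibria and $\mathscr E_{\rm stab}$ the set of Lyapunov stable ones. For $p\in\mathscr E$, let $\lambda_1(p)$ be the Perron eigenvalue of $DF(p)$. It is simple, and all other eigenvalues have smaller real part.

For each $\varepsilon$, let $Z^\varepsilon$ be a Markov chain on a measurable space and put $X_n^\varepsilon=\Pi^\varepsilon(Z_n^\varepsilon)\in\mathbf R^m$, with $\Pi^\varepsilon$ measurable. Equation (1) defines the noise, and we write $U=U_1^\varepsilon$. A bound holds *uniformly on* $Q\subset\mathbf R^m$ if it is uniform in $\varepsilon$ and in the initial states $z$ with $\Pi^\varepsilon(z)\in Q$.

HYPOTHESIS 1.2.

(a) *Uniformly on each compact set, $\mathbf E_z|U|^2\le C$ and $|\mathbf E_zU|\le C\varepsilon$.*

(b) *There is a compact neighborhood $N_0$ of $\Lambda$ such that, for each $w\gg0$, $\mathbf E_z|\langle w,U\rangle|$ is bounded away from zero uniformly on $N_0$.*

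DEFINITION 1.3. Condition $(T_0)$ holds if, as $R\to\infty$, $\mathbf E_z(|U|^2;|U|>R)\to0$ uniformly on each compact set. For $0<\beta\le1$, condition $(T_\beta)$ holds if, for each compact $Q$, there is $c>0$ such that $\mathbf E_z\exp(c|U|^\beta)$ is bounded uniformly on $Q$.

*Main results.* Let $\mu^\varepsilon$ denote the image under $\Pi^\varepsilon$ of any invariant probability measure of $Z^\varepsilon$. A *limiting measure* is a probability measure that is a weak limit of measures $\mu^{\varepsilon_k}$ with $\varepsilon_k\to0$.

THEOREM 1.4. *Assume Hypotheses 1.1 and 1.2. Let $H$ be a connected component of the support of a limiting measure.*

(i) *$H$ is a point or a simply ordered arc, and consists of equilibria with $\lambda_1\le0$.*

(ii) *Suppose that $F$ is $C^{1,\alpha}$, $0\le\alpha\le1$, and that $(T_\beta)$ holds with $\beta=(1-\alpha)/2$. Then*
$$H\subset\operatorname{clos}(\mathscr E_{\rm stab}).$$
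*In fact $H\subset\mathscr E_{\rm stab}$, unless $H$ is a single point every neighborhood of which meets infinitely many components of $\mathscr E_{\rm stab}$.*

(iii) *If $(T_1)$ holds, then $H\subset\mathscr E_{\rm stab}$ without exception.*

COROLLARY 1.5. *Under the assumptions of* (ii), *$\mu^\varepsilon(Q)\to0$ for every compact $Q$ disjoint from $\operatorname{clos}(\mathscr E_{\rm stab})$. If $\beta>0$, then $\mu^\varepsilon(Q)\le C\exp(-c\varepsilon^{-\beta})$. If $\mathscr E$ is finite or $F$ is real analytic, every limiting measure is carried by finitely many asymptotically stable equilibria.*

The next theorem shows that these conditions are sharp. *Additive noise $\xi$* means that the $U_n^\varepsilon$ are independent copies of a random vector $\xi$ whose law does not depend on $\varepsilon$.

THEOREM 1.6.

(a) *Let $m\ge2$, $0\le\alpha<1$ and $\beta=(1-\alpha)/2$. Let the additive noise $\xi$ be centered, with a finite positive definite covariance matrix and with coordinates bounded above. The following are equivalent:*

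1. *$\mathbf E\exp(c|\xi|^\beta)<\infty$ for some $c>0$.*
2. *For every $C^{1,\alpha}$ field satisfying Hypothesis 1.1, all limiting measures are carried by $\operatorname{clos}(\mathscr E_{\rm stab})$.*

*If the first statement fails, there is such a field with exactly two equilibria, one stable and one unstable, for which the Dirac mass at the unstable one is a limiting measure.*

(b) *Let $\psi\ge0$ satisfy $\psi(t)=o(t^2)$ at infinity. There are a $C^\infty$ field and a symmetric integrable additive noise with $\mathbf E\psi(|\xi|)<\infty$ such that Hypotheses 1.1 and 1.2(b) hold, but some limiting measure is not carried by $\operatorname{clos}(\mathscr E_{\rm stab})$.*

(c) *For every $\beta<1$ there is an algorithm with a $C^\infty$ field, satisfying Hypotheses 1.1, 1.2 and $(T_\beta)$, whose invariant measures converge to the Dirac mass at an unstable equilibrium. Thus the exception in Theorem 1.4*(ii) *occurs.*

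## 2. Discussion of hypotheses

*Moments and nondegeneracy.* For centered additive noise, Hypothesis 1.2(a) and $(T_0)$ say only that $\mathbf E|\xi|^2<\infty$. Hypothesis 1.2(b) allows noise of rank one, acting for instance on a single coordinate. The law of the noise need not depend continuously on the state.

*Comparison with large deviation assumptions.* Benaïm and Hirsch verify their hypotheses for centered noise with all exponential moments and uniformly positive definite covariance (their Theorem 2.2 and Proposition 2.3). Such noise satisfies Hypothesis 1.2 and $(T_1)$. Their abstract hypothesis also admits processes that violate Hypothesis 1.2(a), and about these we claim nothing.

*Existence of limiting measures.* Suppose that the noise is additive and integrable, and that $F$ is a symmetric negative definite linear map plus a bounded continuous map. The chain is then Feller, and in the Euclidean norm
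$$\mathbf E_x|X_1^\varepsilon|_2\le(1-c\varepsilon)|x|_2+C\varepsilon.\tag{2}$$
Hence invariant measures exist, have bounded first moments and form a tight family.

## 3. Expanding sets and neutral equilibria

Hypothesis 1.1 is in force. We use the following known facts.

First, $DΦ_t(x)$ has positive entries for $t>0$. Also, an order interval $[x,y]$ is positively invariant if $F(x)\ge0\ge F(y)$. See Smith (1995).

Second, a *$\delta$-chain* is a sequence $y_0,\dots,y_l$, $l\ge1$, with $|y_{j+1}-\Phi_1(y_j)|\le\delta$. Two points are equivalent if, for every $\delta$, they lie on a common closed $\delta$-chain. A point equivalent to itself is *chain recurrent*. Each equivalence class is a compact invariant subset of $\Lambda$ and is *attractor-free*: the flow restricted to it has no proper attractor. See Conley (1978) and, for the use of the time-one map, Hurley (1995).

Third, an attractor-free set is either unordered or a simply ordered arc of equilibria whose relative interior points are stable. This is due to Hirsch (1999) and is Theorem 3.3 in Benaïm and Hirsch (1999).

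*Expanding sets.* We begin with a form of the classical contraction property of positive matrices. Put $d_t(x)=D\Phi_t(x)u$.

LEMMA 3.1. *Let $Q$ be compact. There is $a\in(0,1)$ such that, for $x\in Q$ and integers $t\ge1$, we have $d_t(x)\ge a|d_t(x)|u$ and $D\Phi_t(x)=\operatorname{diag}(d_t(x))S$, where $S$ is a stochastic matrix with entries at least $a$. With $\eta_t=(1-a)^t$, the following hold.*

(a) *If $D\Phi_t(x)\xi$ is mixed, then $|D\Phi_t(x)\xi|\le2\eta_t|d_t(x)||\xi|$.*

(b) *There is $\delta_t>0$ such that, if $x',x''$ are within $\delta_t$ of $x\in Q$ and $\Phi_tx'-\Phi_tx''$ is mixed, then*
$$|S(x'-x'')|\le3\eta_t|x'-x''|,\qquad|\Phi_tx'-\Phi_tx''|\le4\eta_t|d_t(x)||x'-x''|.$$

PROOF. On the bounded forward orbit of $Q$, the entries of $D\Phi_1$ lie in an interval $[b_0,b_1]$ with $b_0>0$. The ratio of any two coordinates of $d_t$ is therefore at most $b_1/b_0$. The matrices
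$$\operatorname{diag}(d_j)^{-1}D\Phi_1(\Phi_{j-1}x)\operatorname{diag}(d_{j-1})$$
are stochastic, with entries at least $a=b_0^2/(2mb_1^2)$, and $S$ is their product. Each multiplies the oscillation of the coordinates of a vector by at most $1-a$. So the coordinates of $S\xi$ differ by at most $2\eta_t|\xi|$. A mixed vector has a nonnegative and a nonpositive coordinate, which gives (a).

For (b), uniform continuity of $D\Phi_t$ gives
$$\operatorname{diag}(d_t)^{-1}(\Phi_tx'-\Phi_tx'')=S(x'-x'')+e,\qquad|e|\le\eta_t|x'-x''|,$$
and the same argument applies. □

LEMMA 3.2. *An equilibrium $p$ with $\lambda_1(p)\le0$ has a neighborhood that meets no unordered attractor-free set with more than one point. In particular, all chain recurrent points near $p$ are equilibria.*

PROOF. The vectors $d_t(p)$ are bounded. By Lemma 3.1(b), there are $T$ and a ball $B$ about $p$ such that $\Phi_T$ is $\frac12$-Lipschitz on $K\cap B$ for every unordered compact invariant $K$. If $x\in K$ is close enough to $p$, its iterates under $\Phi_T$ stay within $2|\Phi_Tx-x|$ of $x$. They converge to a fixed point $q\in K\cap\operatorname{int}B$, which uniformly attracts a neighborhood of itself in $K$.

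For small $t$, the point $\Phi_tq$ is also fixed by $\Phi_T$, so it equals $q$. Thus $\{q\}$ is an attractor of the flow on $K$. If $K$ is attractor-free, then $K=\{q\}$. The last assertion follows from Hirsch's theorem. □

Call a compact invariant set *expanding* if it is unordered and, for some integer $T\ge1$, $d_T\ge3u$ on it. The next proposition is in substance due to Benaïm (2000); see also Benaïm and Faure (2012, Theorem 4.2). We include a short proof.

PROPOSITION 3.3. *If a chain recurrent point is not an equilibrium with $\lambda_1\le0$, then its class $K$ is expanding.*

PROOF. At each point of a nondegenerate ordered arc of equilibria, $DF$ annihilates a nonzero nonnegative vector, so $\lambda_1=0$. Hence $K$ is unordered. All its equilibria have $\lambda_1>0$, by assumption if $K$ is a point and by Lemma 3.2 otherwise.

A compact invariant subset of $K$ is expanding as soon as each of its points $x$ has an integer $t$ with $d_t(x)\gg2u$. Indeed, by compactness these times can be taken bounded, and the chain rule then gives uniform exponential growth. In particular $K\cap\mathscr E$ is expanding or empty.

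Let $x\in K$. If $\Phi_tx$ approaches $K\cap\mathscr E$, it follows that $|d_t(x)|\to\infty$. Otherwise $F(\Phi_tx)=D\Phi_t(x)F(x)$ does not tend to zero along the integers. This vector is mixed because $K$ is unordered, so Lemma 3.1(a) shows that $|d_t(x)|$ is unbounded. In both cases $d_t(x)\gg2u$ for some $t$, since $d_t\ge a|d_t|u$. □

We next measure height above the invariant hypersurface through $K$ used in Benaïm and Hirsch (1999, Section 3).

PROPOSITION 3.4. *Let $K$ be expanding, with time $T$, and let $Q$ be compact. There are a Lipschitz function $h:\mathbf R^m\to\mathbf R$ and a compact set $\mathscr W$ of vectors $w\gg0$ such that:*

(a) *$|h(\Phi_Tx)|\ge2|h(x)|$ for $x$ near $K$.*

(b) *For each $\eta>0$ there is $\delta>0$ such that every $x\in Q$ has a vector $w\in\mathscr W$ with*
$$|h(x+\xi)-h(x)-\langle w,\xi\rangle|\le\eta|\xi|\qquad\text{for }|\xi|\le\delta.$$

PROOF. Let $B$ be the set of $x$ such that $\Phi_tx\gg y$ for some $t\ge0$ and $y\in K$. It is open, increasing and disjoint from $K$, and $\Phi_t^{-1}B=B$ for $t\ge0$. Put
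$$h(x)=\sup\{s:x-su\in B\}.$$
This function is finite and monotone, and $h(x+su)=h(x)+s$. It is therefore 1-Lipschitz. The set $\Sigma=\{h=0\}=\partial B$ contains $K$ and is positively invariant. The difference of any two of its points is mixed.

Write $\bar x=x-h(x)u\in\Sigma$. For $x$ near $K$ we have $d_T\ge2u$ on the segment from $\bar x$ to $x$. Thus $\Phi_Tx\ge\Phi_T\bar x+2h(x)u$ when $h(x)\ge0$, and the reverse inequality holds when $h(x)\le0$. This proves (a).

Apply Lemma 3.1 on the compact set $\{\bar x:x\in Q\}$. Take $t$ with $6\eta_t\le\eta$, and let $w$ be the first row of $S$ at $\bar x$. It belongs to the set $\mathscr W$ of probability vectors with entries at least $a$. For $x'=x+\xi$ we have $|\bar x'-\bar x|\le2|\xi|$. Lemma 3.1(b) then gives $|\langle w,\bar x'-\bar x\rangle|\le\eta|\xi|$ for $|\xi|\le\delta_t/2$, which is (b). □

*Neutral equilibria.* Let $p$ be an equilibrium with $\lambda_1(p)=0$. Translate it to the origin and put $A=DF(0)$. Choose $v,w\gg0$ with $Av=0$, $A^{\mathsf T}w=0$ and $\langle w,v\rangle=1$. On $E=w^\perp$ the eigenvalues of $A$ have negative real parts. So $E$ carries an inner product, with norm $\|\cdot\|$, for which $(y,Ay)\le-c\|y\|^2$.

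The implicit function theorem gives, for small $|s|$, a curve $\gamma(s)\in sv+E$ and a function $f$ with
$$F(\gamma(s))=f(s)v,\qquad\gamma(0)=0,\quad\gamma'(0)=v,\quad f(0)=f'(0)=0.$$
Both are as smooth as $F$, and $\gamma'\gg0$. The equilibria near $p$ are the points $\gamma(s)$ with $f(s)=0$. Invariance of order intervals gives a stability criterion:

(S) The equilibrium $\gamma(s)$ is stable if there are $s'<s<s''$, arbitrarily close to $s$, with $f(s')\ge0\ge f(s'')$.

Suppose that $p$ is unstable. The change of variables $x\mapsto-x$ preserves all our hypotheses. By (S), we may therefore assume that
$$f(s)>0\quad\text{for small }s>0.\tag{3}$$

LEMMA 3.5. *Suppose (3) holds and some neighborhood of the unstable point $p$ meets only finitely many components of $\mathscr E_{\rm stab}$. Then on some interval $(-s_0,0)$ either*

(A) *$f\ge0$, or*

(B) *$f\le0$ and $f$ has at most countably many zeros.*

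PROOF. If $p\in\operatorname{clos}(\mathscr E_{\rm stab})$, a single component accumulates at $p$. Near $p$ it lies on $\{\gamma(s):s<0\}$. Being connected, it contains $\gamma((-s_0,0))$ for some $s_0$, and (A) holds.

Otherwise there is no stable equilibrium near $p$. By (S), no zero of $f$ near $0$ is a limit of zeros from both sides, so these zeros are countable. Nor can there be small $s_1<s_2$ with $f(s_1)>0>f(s_2)$, since (S) would apply at $\inf\{s>s_1:f(s)<0\}$. Hence (A) or (B) holds. □

Use the coordinates $x=\gamma(s)+y$, where $s=\langle w,x\rangle$ and $y\in E$. Let $D_\rho=\{|s|\le\rho,\ \|y\|\le\rho\}$. The next proposition provides local Lyapunov functions with no loss of smoothness.

PROPOSITION 3.6. *Let $F$ be $C^{1,\alpha}$, assume (3), and let $\eta>0$. For all small $\rho$ there are compactly supported Lipschitz functions $\varphi,\theta^+,\theta^-$ on $\mathbf R^m$, of class $C^{1,\alpha}$ if $\alpha>0$, and a continuous $\Delta\ge0$ on $D_{2\rho}$ vanishing only at equilibria, such that on $D_{2\rho}$:*

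(a) *$\theta^\pm(\gamma(s))=\pm s$, $\ \theta^\pm\le\pm\varphi$ and $\theta^+-\theta^-=2\varphi$.*

(b) *$|\nabla\theta^\pm\mp w|\le\eta$ almost everywhere.*

(c) *$\langle\nabla\theta^+,F\rangle\ge\Delta-C\max(-\varphi,0)^{1+\alpha}$ almost everywhere. In case* (A) *the last term can be omitted.*

(d) *In case* (B), *$\langle\nabla\theta^-,F\rangle\ge\Delta-C\max(\varphi,0)^{1+\alpha}$ almost everywhere.*

PROOF. Let $\ell(s)$ be the vector orthogonal to the hyperplane $DF(\gamma(s))E$ with $\langle\ell(s),\gamma'(s)\rangle=1$. It is continuous and $\alpha$-Hölder in $s$, and $\ell(0)=w$. The quantity
$$s'-s-\langle\ell(s),\gamma(s')-\gamma(s)\rangle$$
is uniformly $o(|s'-s|)$ and $O(|s'-s|^{1+\alpha})$. These are the compatibility conditions of Whitney's extension theorem in the classes $C^1$ and $C^{1,\alpha}$ [for the latter see Stein (1970), Chapter VI]. There is thus a $C^{1,\alpha}$ function $\varphi$ with $\varphi(\gamma(s))=s$ and $\nabla\varphi(\gamma(s))=\ell(s)$ for small $|s|$.

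Let $L_\rho>0$ bound the $\alpha$-Hölder constants of $DF$ and $\nabla\varphi$ on $D_{2\rho}$ and of $f'$ on $[-2\rho,2\rho]$. For $\alpha=0$ these constants are oscillations. In every case we can choose $L_\rho$ so that $L_\rho\rho^\alpha\to0$ as $\rho\to0$. Below, $o(\cdot)$ refers to this limit, and the constants in $O(\cdot)$ do not depend on $\rho$.

We have
$$F(x)=f(s)v+DF(\gamma(s))y+O(L_\rho\|y\|^{1+\alpha}).$$
Since $\ell(s)$ is orthogonal to the middle term,
$$\langle\nabla\varphi,F\rangle=(1+o(1))f(s)+O(L_\rho\|y\|^{1+\alpha}).$$
Along the flow,
$$\dot y=F-\langle w,F\rangle\gamma'(s)=Ay+o(|f(s)|+\|y\|).$$
Hence, for $y\ne0$,
$$\frac d{dt}\|y\|^{1+\alpha}\le-c\|y\|^{1+\alpha}+\|y\|^\alpha|f(s)|.$$

Define
$$\theta^\pm=\pm\varphi-C_0L_\rho\|y\|^{1+\alpha},\qquad\Delta=\tfrac12|f(s)|+L_\rho\|y\|^{1+\alpha},$$
and cut off $\varphi$ and $\theta^\pm$ smoothly outside $D_{2\rho}$. Take $C_0$ large and then $\rho$ small. Statements (a) and (b) hold, and
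$$\langle\nabla\theta^\pm,F\rangle\ge\pm f-\tfrac12|f|+5L_\rho\|y\|^{1+\alpha}=\Delta+4L_\rho\|y\|^{1+\alpha}-2\max(\mp f,0).$$
This gives (c) wherever $f(s)\ge0$.

If $f(s)<0$, then $s<0$ by (3). Since $|\varphi-s|=o(\|y\|)$, we get $|s|\le\max(-\varphi,0)+\|y\|$. Consequently
$$2|f(s)|\le2L_\rho|s|^{1+\alpha}\le4L_\rho\big(\max(-\varphi,0)^{1+\alpha}+\|y\|^{1+\alpha}\big).$$
This proves (c), and (d) is symmetric. □

## 4. Proof of main results

Hypotheses 1.1 and 1.2 are in force. We drop the superscript $\varepsilon$ from the processes and put $n=\lceil1/\varepsilon\rceil$. Let $\mathbf E_k$ denote conditional expectation given $Z_0,\dots,Z_k$. The symbol $\varrho(\varepsilon)$ stands for any quantity that is

- $O(\varepsilon)$ in all cases;
- $o(\varepsilon)$ if $(T_0)$ holds;
- $O(\exp(-c\varepsilon^{-\beta}))$ for some $c>0$ if $(T_\beta)$ holds with $\beta>0$.

The first lemma uses a standard truncation; compare Nagaev (1979).

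LEMMA 4.1. *For every $\delta>0$, uniformly on each compact set,*
$$\mathbf P_z\Big(\max_{k\le n}|X_k-\Phi_{k/n}X_0|>\delta\Big)+\varepsilon^{-1}\mathbf P_z(|X_1-X_0|>\delta)\le\varrho(\varepsilon).$$

PROOF. Markov's inequality handles the second term. For the first, let $\kappa$ be the first time the deviation exceeds $\delta$. Before $\kappa$ the process lies in a fixed compact set. By Gronwall's lemma it suffices to bound
$$\mathbf P_z\Big(\max_{k\le n}\Big|\varepsilon\sum_{j\le k}V_j\Big|>\delta'\Big),$$
where $\delta'>0$ is fixed and $V_j$ is one coordinate of $U_j\mathbf 1_{j\le\kappa}$. The conditional means contribute $O(\varepsilon)$ to the sum, so Doob's inequality gives the bound $O(\varepsilon)$.

Under $(T_0)$, split $V_j$ at a level $R$ and center both parts. By Azuma's inequality the bounded part contributes at most $2e^{-c/(\varepsilon R^2)}$. The other part contributes at most $C\varepsilon\sup_z\mathbf E_z(|U|^2;|U|>R)$. Since $R$ is arbitrary, the probability is $o(\varepsilon)$.

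Under $(T_\beta)$ with $\beta>0$, put $V_j'=V_j\mathbf 1_{|V_j|\le1/\varepsilon}$. The two sequences differ with probability at most $Cn\exp(-c\varepsilon^{-\beta})$, and $|\mathbf E_{j-1}V_j'|\le C\varepsilon$. For $t=c'\varepsilon^{1-\beta}$ we have $t|V_j'|\le c'|V_j'|^\beta$. Hence
$$\mathbf E_{j-1}e^{\pm tV_j'}\le\exp(Ct\varepsilon+Ct^2),$$
with $C$ independent of small $c'$. The exponential maximal inequality bounds the probability for the truncated sequence by
$$2\exp\big(-c'\varepsilon^{-\beta}(\delta'-C\varepsilon-Cc')\big).$$
It remains to take $c'$ small. □

The next lemma is a cycle count in the manner of Freidlin and Wentzell (1984). For an open set $N$, let $\tau_N=\min\{j\ge0:X_{jn}\notin N\}$.

LEMMA 4.2. (a) *If a compact set $B$ contains no chain recurrent point, then $\mu^\varepsilon(B)\le\varrho(\varepsilon)$.*

(b) *If $x$ is chain recurrent and $N$ is an open neighborhood of its class, then $x$ has a neighborhood $V$ with*
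$$\mu^\varepsilon(V)\le\varrho(\varepsilon)\sup_{\Pi^\varepsilon(z)\in N}\mathbf E_z\tau_N.$$

PROOF. We start with (b). Let $V$ be the ball of radius $\delta$ about $x$. By dissipativity, there is a compact $Q$ containing all $\delta$-chains that start in $V$, for all small $\delta$.

For small $\delta$, every $\delta$-chain from $V$ to $V$ stays in $N$. Otherwise, letting $\delta\to0$ would produce a point of $Q\setminus N$ equivalent to $x$. Fix such a $\delta$.

Run the chain in its stationary regime and put $Y_j=X_{jn}$. Call $j$ *bad* if $Y_j\in Q$ and $|Y_{j+1}-\Phi_1Y_j|>\delta$. By Lemma 4.1, this has probability at most $\varrho(\varepsilon)$.

Let $S_1$ be the first visit of $Y$ to $V$. Let $B_i$ be the first bad index $\ge S_i$, and $S_{i+1}$ the first visit to $V$ strictly after $B_i$. The $S_i$ are stopping times. Between $S_i$ and $B_i$ the sequence $Y$ is a $\delta$-chain, so its visits to $V$ in this interval all precede its first exit from $N$ after $S_i$.

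The number of $i$ with $S_i<J$ is at most one plus the number of bad indices below $J$. The strong Markov property therefore gives
$$J\mu^\varepsilon(V)\le(1+J\varrho(\varepsilon))\sup\mathbf E_z\tau_N.$$
Letting $J\to\infty$ proves (b).

If $x$ is not chain recurrent, then for small $\delta$ there is no $\delta$-chain from $V$ to $V$. Each interval $[S_i,B_i]$ then contains one visit, and $\mu^\varepsilon(V)\le\varrho(\varepsilon)$. A finite cover gives (a). □

Using the distance to an invariant manifold as a submartingale is an idea of Pemantle (1990). Here only the first-order information of Proposition 3.4 is needed.

PROPOSITION 4.3. *An expanding set $K$ has an open neighborhood $N$ such that $\mathbf E_z\tau_N\le C/\sqrt\varepsilon$ uniformly on $N$.*

PROOF. Take $h$ and $\mathscr W$ from Proposition 3.4, with $Q=N_0$. Choose $N$ and $\delta_0>0$ so that Proposition 3.4(a) holds on $N$, and so that $N_0$ contains the closed $\delta_0$-ball about $\Phi_tx$ for $x\in N$ and $0\le t\le T$. Let $\eta>0$, and let $\delta\le\delta_0$ be given by Proposition 3.4(b). In this proof $c$ and $C$ do not depend on $\eta$.

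Start at $X_0=x\in N$. Put $l=Tn$ and
$$x_k=\Phi_{k/n}x,\qquad R_k=X_k-x_k,\qquad\tilde U_{k+1}=U_{k+1}-\mathbf E_kU_{k+1}.$$
Let $\kappa$ be the first $k$ with $|R_k|>\delta$. For $k<l\wedge\kappa$,
$$R_{k+1}=(I+\varepsilon DF(x_k))R_k+\varepsilon\tilde U_{k+1}+\varepsilon e_k,\qquad|e_k|\le C\varepsilon+|R_k|\,\omega(|R_k|),$$
where $\omega$ is a bounded modulus of continuity of $DF$ on $N_0$. The inequalities of Gronwall and Doob give
$$\mathbf E\max_{k\le l}|R_{k\wedge\kappa}|^2\le C\varepsilon,\qquad\mathbf P(\kappa\le l)\le C\varepsilon/\delta^2.\tag{4}$$
Splitting according to whether $|R_k|\le\varepsilon^{1/4}$ shows that $\mathbf E(|e_k|;k<\kappa)=o(\sqrt\varepsilon)$, uniformly in $k$ and in the initial state.

Let $w_l\in\mathscr W$ be the vector attached to $x_l$, and set $w_k=(I+\varepsilon DF(x_k))^{\mathsf T}w_{k+1}$. Entrywise, $I+\varepsilon DF(x_k)\ge(1-C\varepsilon)I$. So all the $w_k$ lie in a fixed compact set of vectors $\gg0$. Consider the martingale
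$$M_j=\varepsilon\sum_{k<j\wedge\kappa}\langle w_{k+1},\tilde U_{k+1}\rangle.$$
On $\{\kappa>l\}$,
$$\langle w_l,R_l\rangle=M_l+\varepsilon\sum_{k<l}\langle w_{k+1},e_k\rangle.\tag{5}$$

We claim that $\mathbf E|M_l|\ge c\sqrt\varepsilon$. The infimum in Hypothesis 1.2(b) is Lipschitz in $w$, hence bounded below on compact sets of vectors $\gg0$. Put $M^*=\max_{j\le l}|M_j|$. The inequalities of Davis and Cauchy–Schwarz give
$$\mathbf EM^*\ge c\,l^{-1/2}\sum_{k<l}\mathbf E|M_{k+1}-M_k|\ge c\sqrt\varepsilon.$$
Also $\mathbf E(M^*)^2\le C\varepsilon$. The Paley–Zygmund inequality now gives $\mathbf P(M^*\ge c\sqrt\varepsilon)\ge c$, and Doob's weak maximal inequality proves the claim.

For any constant $b$, $\mathbf E|b+M_l|$ is at least $|b|$ and at least $\mathbf E|M_l|-|b|$. It is therefore at least $\frac12|b|+\frac14\mathbf E|M_l|$. Take $b=h(x_l)$, so that $|b|\ge2|h(x)|$, and put $\bar h=\min(|h|,\max_{N_0}|h|)$. Using Proposition 3.4(b), (4) and (5), we obtain
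$$\mathbf E\bar h(X_l)\ge\mathbf E(|h(X_l)|;\kappa>l)\ge\bar h(x)+(c-C\eta-o(1))\sqrt\varepsilon.$$
Fix $\eta$ small. The bounded function $\bar h$ then gains at least $c\sqrt\varepsilon$ in expectation over each block of $l$ steps that starts in $N$. Optional stopping completes the proof. □

For neutral equilibria we integrate a test function against the invariant measure, as Fort and Pagès (1999) do for repelling points. The test function is built by smoothing $\theta^\pm$ at the scale of the noise.

PROPOSITION 4.4. *Let $p$ be an unstable equilibrium with $\lambda_1(p)=0$, normalized by (3). Assume one of the following:*

- *$F$ is $C^{1,\alpha}$, $(T_\beta)$ holds with $\beta=(1-\alpha)/2$, and* (A) *or* (B) *holds;*
- *$(T_1)$ holds. We call this case* (C) *and put $\alpha=0$, $\beta=1$.*

*Then $\mu^\varepsilon(V)\to0$ for some neighborhood $V$ of $p$. If $\beta>0$, then $\mu^\varepsilon(V)\le C\exp(-c\varepsilon^{-\beta})$.*

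PROOF. *Step 1: choice of a box.* By Hypothesis 1.2 and the Paley–Zygmund inequality, there is $a>0$ such that
$$\mathbf P_z(\pm\langle w,U\rangle\ge2a)\ge2a$$
for both signs, uniformly on $N_0$. Apply Proposition 3.6 with $\eta$ and $\rho$ small compared with $a^2$, and write $D=D_\rho$. By Lemma 3.2, we may assume that all chain recurrent points of $D$ are equilibria. In case (B), choose $\rho$ with $f(-\rho)\ne0$.

Put $\Theta=\max(\theta^+,\theta^-)$ in case (B), and $\Theta=\theta^+$ in cases (A) and (C). In case (B) there is no equilibrium on $\partial D$. In the other cases the only possible one is $\gamma(-\rho)$, where $\Theta=-\rho$. So for small $\delta$ the compact set
$$B=\{x\in D:\operatorname{dist}(x,\partial D)\le2\delta,\ \Theta(x)\ge-\rho/2\}$$
contains no equilibrium. By Lemma 4.2(a),
$$\mu^\varepsilon(B)\le\varrho(\varepsilon).\tag{6}$$

*Step 2: smoothing.* Let $\sigma=\sqrt\varepsilon$. A subscript $\sigma$ denotes convolution with $j_\sigma=\sigma^{-m}j(\cdot/\sigma)$, where $j$ is a smooth even probability density on the unit ball. Then
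$$|\theta_\sigma^\pm-\theta^\pm|\le C\sigma,\qquad|D^2\theta_\sigma^\pm|\le C\sigma^{\alpha-1}.$$
For $x\in D$,
$$\langle\nabla\theta_\sigma^\pm,F\rangle(x)-\langle\nabla\theta^\pm,F\rangle_\sigma(x)=\int j_\sigma(\xi)\langle\nabla\theta^\pm(x-\xi),F(x)-F(x-\xi)\rangle\,d\xi=O(\sigma^{1+\alpha}).$$
For $\alpha=0$ the last bound is immediate. For $\alpha>0$ the inner product equals $\langle\nabla\theta^\pm(x),DF(x)\xi\rangle+O(\sigma^{1+\alpha})$, and the first term is odd in $\xi$.

Define $\hat\Theta$ from $\theta_\sigma^\pm$ as $\Theta$ was defined from $\theta^\pm$. Given $X_0=x\in D$, choose the sign $+$ in cases (A) and (C). In case (B), choose a sign with $\hat\Theta(x)=\theta_\sigma^\pm(x)$. Put
$$t=\hat\Theta(x),\qquad J=\theta_\sigma^\pm(X_1)-\theta_\sigma^\pm(x).$$
Then $\hat\Theta(X_1)\ge t+J$. Taylor's formula gives
$$J/\varepsilon=\langle\nabla\theta_\sigma^\pm(x),F(x)+U\rangle+O(\sigma^{1+\alpha}(1+|U|^2)).$$
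By Proposition 3.6(b) and the choice of $\eta$ and $\rho$, we have $\mathbf E_z|J/\varepsilon\mp\langle w,U\rangle|\le a^2$. Hence
$$\mathbf P_z(J\ge a\varepsilon)\ge a,\qquad\mathbf E_zJ\ge\varepsilon\big(\langle\nabla\theta^\pm,F\rangle_\sigma(x)-C\sigma^{1+\alpha}\big).\tag{7}$$

In all three cases,
$$\mathbf E_zJ\ge-C_1\varepsilon^{2-\beta}.\tag{8}$$
In case (A) this follows from (7) and Proposition 3.6(c). In case (B) the choice of sign gives $\pm\varphi_\sigma(x)\ge0$. Then $\pm\varphi\ge-C\sigma$ on the $\sigma$-ball about $x$, and Proposition 3.6(c) or (d) applies. In case (C) it suffices that $\theta_\sigma^+$ is uniformly Lipschitz.

*Step 3: a submartingale.* The compact set $S=\Theta(\mathscr E\cap D)\cap[0,\infty)$ contains $0$. It equals $\{0\}$ in cases (A) and (C), and is countable in case (B). Given $r>0$, we can therefore choose $r'<\rho/4$ so that the open $r'$-neighborhood $O$ of $S$ has Lebesgue measure at most $r$.

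Put $\lambda=2C_1a^{-3}\varepsilon^{-\beta}$. Define a convex nondecreasing function $\chi$, vanishing on $(-\infty,-r']$, by
$$1+\chi'(t)=\exp\big(\lambda\operatorname{Leb}(O\cap(-\infty,t])\big).$$
Thus $\chi''=\lambda(1+\chi')$ on $O$. The function $G=\chi\circ\hat\Theta$ is nonnegative. Its supremum and its Lipschitz constant are at most $Ce^{\lambda r}$, with $C$ independent of $r$.

We show that $\mathbf E_zG(X_1)\ge G(x)$ for $x\in D$, by considering three ranges of $t$.

If $t\le-r'$, then $G(x)=0$ and there is nothing to prove.

If $-r'<t\le0$ or $\operatorname{dist}(t,S)\le r'/2$, then $[t,t+a\varepsilon]\subset O$. Convexity, (7) and (8) give
$$\mathbf E_zG(X_1)-G(x)\ge\chi'(t)\mathbf E_zJ+\tfrac12a^3\varepsilon^2\lambda(1+\chi'(t))\ge C_1\varepsilon^{2-\beta}.\tag{9}$$

In the remaining range, $t>r'/2$ and $x$ lies in the compact set
$$\{x\in D:\Theta(x)\ge0,\ \operatorname{dist}(\Theta(x),S)\ge r'/4\}.$$
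This set contains no equilibrium, so $\Delta$ has a positive lower bound near it. Moreover $\pm\varphi\ge\theta^\pm>0$ on the $\sigma$-ball about $x$. Proposition 3.6 and (7) give $\mathbf E_zJ\ge0$ for small $\varepsilon$, and Jensen's inequality applies.

*Step 4: integration.* Let $\zeta=\min(1,\operatorname{dist}(\cdot,D^c)/\delta)$ and
$$I(z)=\mathbf E_z(\zeta G)(X_1)-(\zeta G)(x),\qquad x=\Pi^\varepsilon(z).$$
The integral of $I$ against an invariant measure is zero. We bound $I$ from below.

- If $x\notin D$ or $\Theta(x)<-\rho/2$, then $(\zeta G)(x)=0$ and $I\ge0$.
- If $x\in B$, the Lipschitz bound gives $I\ge-C\varepsilon e^{\lambda r}$.
- Otherwise $x\in D$ and $\operatorname{dist}(x,\partial D)>2\delta$, so
$$I\ge\mathbf E_zG(X_1)-G(x)-Ce^{\lambda r}\mathbf P_z(|X_1-x|>\delta).$$

Inequality (9) holds on
$$V=\{x\in D:\operatorname{dist}(x,\partial D)>2\delta,\ |\Theta(x)|<r'/4\},$$
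which is a neighborhood of $p$. By (6) and Lemma 4.1,
$$\mu^\varepsilon(V)\le C\varepsilon^{\beta-1}\varrho(\varepsilon)\exp(2C_1a^{-3}r\varepsilon^{-\beta}).$$
Here $C_1$, $a$ and $\varrho$ do not depend on $r$. If $\beta=0$, the right side tends to zero because $\varrho(\varepsilon)=o(\varepsilon)$. If $\beta>0$, it is $O(\exp(-c\varepsilon^{-\beta}))$ once $r$ is small. □

PROOF OF THEOREM 1.4. A point with a neighborhood $V$ such that $\mu^\varepsilon(V)\to0$ lies outside the support of every limiting measure.

By Lemma 4.2 and Propositions 3.3 and 4.3, every point other than an equilibrium with $\lambda_1\le0$ has a neighborhood with
$$\mu^\varepsilon(V)\le C\varrho(\varepsilon)/\sqrt\varepsilon\to0.\tag{10}$$
So $H$ is a compact connected set of equilibria with $\lambda_1\le0$. Such a set is attractor-free. Hirsch's theorem and Lemma 3.2 now give (i).

An unstable point $p\in H$ must have $\lambda_1(p)=0$. Case (C) of Proposition 4.4 therefore gives (iii).

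Under the assumptions of (ii), Lemma 3.5 and Proposition 4.4 show that every neighborhood of such a point $p$ meets infinitely many components of $\mathscr E_{\rm stab}$. If $H$ were a nondegenerate arc, then by (3) $f$ would vanish on an interval $(-s_0,0)$. This is case (A), which Proposition 4.4 excludes. Hence $H=\{p\}$. □

PROOF OF COROLLARY 1.5. The estimates follow by covering $Q$ with finitely many of the neighborhoods given by (10) and Proposition 4.4.

If $\mathscr E$ is finite or $F$ is analytic, stable equilibria are asymptotically stable [Benaïm and Hirsch (1999), Propositions 3.6 and 3.7]. It remains to check that $\mathscr E_{\rm stab}$ is finite in the analytic case. An accumulation point $p$ would have $\lambda_1(p)=0$, and its analytic function $f$ would vanish identically. By (S), $p$ would then be stable without being asymptotically stable, a contradiction. □

## 5. Sharpness of the moment conditions

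All three examples use the field
$$F(x)=su-x+(f(s)-g(y))u,\qquad s=\frac1m\sum_ix_i,\quad y=x_1-x_2.\tag{11}$$
Here $f$ is smooth, $|f'|\le\frac12$, $f(0)=f(1)=0$ and $f'(1)<0$. It is positive on $(0,1)$, negative on $(1,\infty)$, and equal to $-cs$ for large $|s|$. The function $g$ is $C^1$, bounded, even and nondecreasing on $\mathbf R_+$, with $g(0)=0$ and $|g'|<1/(2m)$.

The off-diagonal entries of $DF$ are positive, and $F$ has the form required for (2). So Hypothesis 1.1 holds. The flow satisfies $\dot s=f(s)-g(y)$ and contracts $x-su$ exponentially. The equilibrium $0$ is unstable and $u$ is stable.

In (a) and (b) we also take $f>0$ on $(-\infty,0)$, so that $\mathscr E=\{0,u\}$. Given positive sequences $r_k\to0$ and $e_k$, we can make $f$ so flat at $0$ that
$$\max_{[0,r_k]}f\le e_k\quad\text{for large }k.\tag{12}$$
To do so, build $f$ near $0$ from bump functions with rapidly decreasing coefficients.

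PROOF OF THEOREM 1.6(a). The first statement implies the second by Theorem 1.4. Suppose the first fails.

*Choice of the field.* Put $A=m^{-1}\sum_i\xi_i$ and $B=\xi_1-\xi_2$. Then $A$ is bounded above, and $|\xi|\le C(1+\max(-A,0))$. Hence there are $\varepsilon_k\to0$ and positive $r_k\to0$ with
$$q_k:=\mathbf P(A\le-2/\varepsilon_k)=\exp(-r_k^3\varepsilon_k^{-\beta}).$$

Take a smooth compactly supported $\vartheta:\mathbf R\to[0,1]$ with $\vartheta''(0)<0$, and put
$$\mathscr L\vartheta(t)=-t\vartheta'(t)+\tfrac12\mathbf E(B^2)\vartheta''(t).$$
There are $c_0,t_0>0$ such that $\mathscr L\vartheta\le-c_0$ on $[-t_0,t_0]$. Choose $g\in C^{1,\alpha}$ so that, for large $k$,
$$g_k:=g(t_0\sqrt{\varepsilon_k})\ge r_k\varepsilon_k^{1-\beta}.$$
For $\alpha>0$, take $g=c|y|^{1+\alpha}$ near $0$. For $\alpha=0$, let $g'$ tend to zero slowly enough at $0$. In both cases $g_k=o(\sqrt{\varepsilon_k})$. Choose $f$ satisfying (12) with $e_k=g_k/k$.

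*A supermartingale.* Write $\varepsilon=\varepsilon_k$. For constants $c_1,c_2>0$ to be fixed, put
$$\lambda=c_2g_k/\varepsilon,\qquad\kappa=c_1\lambda g_k,\qquad W(y)=1+\kappa\vartheta(y/\sqrt\varepsilon),\qquad\Gamma=e^{\lambda(s-r_k)}W(y).$$
Both $\lambda\sqrt\varepsilon$ and $\kappa$ tend to zero. Also $\lambda r_k\ge c_2r_k^{-1}\log(1/q_k)$, so $e^{-\lambda r_k}=o(q_k)$.

One step of the algorithm sends $(s,y)$ to
$$s_1=s+\varepsilon(f(s)-g(y)+A),\qquad y_1=(1-\varepsilon)y+\varepsilon B.$$
Uniformly in $t=y/\sqrt\varepsilon$,
$$\mathbf Ee^{\lambda\varepsilon A}\le1+(\lambda\varepsilon)^2\mathbf EA^2,\qquad\mathbf EW(y_1)-W(y)=\varepsilon\kappa(\mathscr L\vartheta(t)+o(1)),$$
$$\mathbf E\big|(e^{\lambda\varepsilon A}-1)(W(y_1)-W(y))\big|\le C\lambda\varepsilon\kappa\sqrt\varepsilon=o(\varepsilon\kappa).$$
The first and third estimates use $\lambda\varepsilon A\le1$. The second follows from Taylor's formula and $\mathbf EB^2<\infty$. Thus, for $0\le s\le r_k$,
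$$\log\frac{\mathbf E_x\Gamma(X_1)}{\Gamma(x)}\le\lambda\varepsilon g_k\Big[-\frac{g(y)}{g_k}+c_2\mathbf EA^2+c_1\frac{\mathscr L\vartheta(t)}{W(y)}+o(1)\Big].$$
Fix $c_1$ with $c_1\max|\mathscr L\vartheta|\le\frac12$, and then $c_2$ with $c_2\mathbf EA^2<\frac12\min(1,c_1c_0)$. For large $k$ the bracket is negative. Indeed, if $|t|\le t_0$ its third term is at most $-c_1c_0/2$, and otherwise its first term is at most $-1$.

*Conclusion.* Let $G=\min(1,\Gamma)$. The difference $\mathbf E_xG(X_1)-G(x)$ satisfies three bounds.

- For $s\ge0$ it is nonpositive, by the estimate above and because $G=1$ for $s\ge r_k$.
- For $s<0$ it is at most $Ce^{-\lambda r_k}$, since then $s_1\le\varepsilon A$.
- For $\frac12\le s\le\frac32$ it is at most $-q_k/2$, since then $s_1<0$ with probability at least $q_k$.

Integrating against $\mu^{\varepsilon_k}$ gives
$$\mu^{\varepsilon_k}\{\tfrac12\le s\le\tfrac32\}\le Ce^{-\lambda r_k}/q_k\to0.$$
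By tightness and Theorem 1.4(i), $\mu^{\varepsilon_k}\to\delta_0$. □

PROOF OF THEOREM 1.6(b). Take $g=0$ and $\xi=Au$. Here $A$ takes each of the values $\pm t_k$, $k\ge1$, with probability $q_k/2$, where $q_k=k!/t_k^2$, and is zero otherwise. Let $t_k$ increase so fast that
$$q_1\le\tfrac12,\qquad q_{k+1}\le q_k/2,\qquad\sum_kq_k(t_k+\psi(t_k))<\infty.$$
Put $\varepsilon=\varepsilon_k=2/t_k$ and $r_k=k^{-1/3}$. Choose $f$ satisfying (12) with $e_k=q_kr_k$. Note that $\varepsilon^2\mathbf E(A^2;|A|<t_k)\le8q_k/k$.

Let $G(s)$ increase smoothly from $0$ on $(-\infty,0]$ to $1$ on $[r_k,\infty)$, with $|G'|\le C/r_k$ and $|G''|\le C/r_k^2$. In one step, the drift increases $G$ by at most $C\varepsilon q_k$. By symmetry, the values $|A|<t_k$ contribute at most $Cq_k/(kr_k^2)=o(q_k)$ to its expected increment.

The values $|A|\ge t_k$ contribute at most $2q_k$ for every $s$, and at most $-q_k/2$ for $\frac12\le s\le\frac32$. If $\pi_k$ is the invariant mass of this strip, then
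$$\tfrac12q_k\pi_k\le2q_k(1-\pi_k)+o(q_k).$$
So $\limsup\pi_k\le\frac45$. By (2), some limiting measure gives the only stable equilibrium $u$ mass at most $\frac45$. □

PROOF OF THEOREM 1.6(c). Take $g=0$, and let $f$ have zeros $p_k\uparrow0$ with $f'(p_k)<0$. Each $p_ku$ is then a linearly stable equilibrium. Fix $\beta<\beta'<1$ and put $q=\exp(-\varepsilon^{-\beta'})$.

Consider the chain that jumps to $p_ku$ with probability $q$, and otherwise moves from $x$ to $x+\varepsilon(F(x)\pm u)$ with a fair sign. On compact sets, a jump to $p_ku$ corresponds to $|U|\le C/\varepsilon$. Hence Hypothesis 1.2 and $(T_\beta)$ hold uniformly in $k$.

The unique invariant measure is the law of the chain without these jumps, started at $p_ku$ and observed at an independent geometric time of mean at most $1/q$. That chain satisfies $(T_1)$. For fixed $k$, Lemma 4.1 shows that it leaves a given neighborhood of $p_ku$ by that time with probability $O(e^{-c/\varepsilon}/q)$, which tends to zero.

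Thus the invariant measures converge to $\delta_{p_ku}$ for each fixed $k$. If $k=k(\varepsilon)\to\infty$ slowly enough, they converge to $\delta_0$. □

## 6. Application: coordination games with noisy payoffs

Consider $m$ players with actions $0$ and $1$. Let $D_i(\sigma)$ be the expected payoff advantage of action $1$ for player $i$ when each other player $j$ independently plays $1$ with probability $\sigma_j$. It is affine in each $\sigma_j$.

Assume that the game is an irreducible coordination game in the sense of Benaïm and Hirsch (1999, Section 5). This means that $\partial D_i/\partial\sigma_j\ge0$ on $[0,1]^m$, and that the pairs $(i,j)$ for which this derivative is not identically zero form a strongly connected graph.

Player $i$ keeps an estimate $x_i$ of her advantage and plays $1$ with probability $\Psi_i(x_i)$. Here $\Psi_i:\mathbf R\to(0,1)$ is $C^2$ with $\Psi_i'>0$. After a round with action profile $a$, she observes her advantage with an error $\xi_i$ and updates
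$$x_i\leftarrow x_i+\varepsilon(D_i(a)+\xi_i-x_i).$$
The error vectors are independent, identically distributed and independent of the players' randomizations. The mean field is $F(x)=D(\Psi(x))-x$. Its zeros correspond, through $\sigma=\Psi(x)$, to the Nash distribution equilibria $\sigma=\Psi(D(\sigma))$.

THEOREM 6.1. *Suppose that $\xi$ is centered, $\mathbf E|\xi|^2<\infty$, and $\mathbf P(\langle w,\xi\rangle\ne0)>0$ for every $w\gg0$. Then invariant measures exist and, for every $\delta>0$,*
$$\lim_{\varepsilon\to0}\mu^\varepsilon\{x:\operatorname{dist}(x,\mathscr E_{\rm stab})<\delta\}=1.$$
*If the $\Psi_i$ are real analytic, $\mathscr E_{\rm stab}$ is a finite set of asymptotically stable equilibria.*

PROOF. A nonnegative multiaffine function on the cube that is not identically zero is positive in its interior. Hence $F$ is cooperative and irreducible. It is $C^2$, and $F(x)+x$ is bounded, so Hypothesis 1.1 holds.

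The noise is $\xi$ plus an independent, bounded, conditionally centered term. This gives Hypothesis 1.2(a) and $(T_0)$. Jensen's inequality gives $\mathbf E_x|\langle w,U\rangle|\ge\mathbf E|\langle w,\xi\rangle|>0$, which is Hypothesis 1.2(b). The chain is Feller and satisfies (2), so invariant measures exist and are tight. Corollary 1.5 with $\alpha=1$ now applies. □
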